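# An exactly optimal termination criterion for binary classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baghal, Paquette and Vavasis stop constant step-size stochastic gradient descent (SGD) at the first training example whose margin is at least one. We ask how many examples this test wastes compared with the best possible way of stopping, and we identify the best way. On an isotropic Gaussian mixture, one should add up the signed examples and stop when the norm of the sum reaches a fixed level. No sequential learner attains the same accuracy from fewer examples on average, even if it is told everything except the direction of the class means. This is exact for every level, dimension and signal-to-noise ratio, and it extends to normal variance-mean mixtures with arbitrarily heavy tails. We then show that if hinge-loss SGD with the margin test uses $\nu$ examples on average, it wastes a fraction $O(1/\log^2\nu)$ of them, uniformly over dimensions, step-sizes and bounded signal-to-noise ratios. For a fixed problem, this fraction is asymptotic to $\pi^2/(24\log^2\nu)$.

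## 1 Introduction

A linear classifier is commonly trained by applying SGD to
$$\min_{\theta\in\mathbb R^d}\ \mathbb E\,\ell(\zeta^T\theta,y),$$
where $\zeta$ is a feature vector, $y\in\{0,1\}$ is its label and $\ell$ is a loss. Each iteration consumes a fresh example, so a termination test decides how much data is used.

Baghal, Paquette and Vavasis (2020) proposed a test that costs nothing: stop as soon as an incoming example has margin at least one. For Gaussian classes, they bounded the running time and the error of a variant that draws a second example in every iteration. The cost-free version, which their experiments use, was left unanalyzed.

Such bounds do not tell us whether a test stops at the right moment. Running longer buys accuracy, so the two must be judged together and against the alternatives. This leads to the following question:

> Which way of stopping needs the fewest examples for the accuracy it delivers, and how far from it is the margin test?

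One might expect the answer to be an implicit boundary that depends on the unknown noise level. Instead, it is a rule that costs one inner product per iteration and involves no parameter of the model.

**Our contributions.** The *norm test* adds up the signed examples and stops when the sum leaves a ball of radius $R$. We compare it with all sequential learners. These may use validation sets, return nonlinear classifiers, and know every feature of the distribution except the direction of the class means, over which performance is averaged.

1. The norm test is exactly optimal. Any learner that is as accurate and stops differently uses strictly more examples on average (Theorem 1). A single radius has this property for all signal strengths and noise levels at once, and for a nonparametric family of heavy-tailed models.
2. For Gaussian classes, the best trade-off between accuracy and sample size is given, up to a lower-order term, by an explicit concave curve (Theorem 2).
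3. Hinge-loss SGD with the cost-free margin test has efficiency at least $1-C/\log^2\nu$, where $\nu$ is its expected sample size. The constant depends only on an upper bound for the signal-to-noise ratio (Theorem 3). This rate is sharp, and we find the exact constant for a fixed problem (Theorem 4).

**Related works.** In dimension one, the norm test is the symmetric sequential probability ratio test, and its optimality is a case of the theorem of Wald and Wolfowitz (1948). We follow their strategy, and that of Arrow, Blackwell and Girshick (1949), of exhibiting the rule as a Bayes solution for a suitable sampling cost. With more than two hypotheses, simple rules are typically optimal only asymptotically (Dragalin, Tartakovsky and Veeravalli, 1999). Exact multidimensional solutions involve free boundaries (Ernst, Peskir and Zhou, 2020; Ekström and Wang, 2020). We know of no earlier exact result for a sphere of hypotheses. Writing the reward as an accumulated gain and exploiting its monotonicity is a familiar device; see Ekström, Karatzas and Vaicenavicius (2022) for a scalar drift.

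The radial diffusion used below, and the von Mises–Fisher law of the angle, appear in Rogers and Pitman (1981). Smith (2016) uses the exit of a drifting Brownian motion from a disk to model human decisions. For a fixed sample size, optimality of mean-difference classifiers is classical (Das Gupta, 1965).

Recent work on stopping gradient methods gives guarantees at the level of rates. Buna, Liu and Rebeschini (2026) prove minimax optimality of early-stopped gradient descent for Gaussian mixtures. Jahn, Pillaud-Vivien and Schertzer (2026) do so for SGD stopped by the discrepancy principle. Aolaritei, Lévy, Bach and Jordan (2026) construct anytime-valid stopping certificates for strongly convex objectives. Our model is more special than theirs, but our comparison is with every sequential procedure, at every noise level, and with constant one.

## 2 Background and preliminaries

Throughout, $d\ge2$. We write $x_\pm=\max(\pm x,0)$, and $\|X\|_2=(\mathbb EX^2)^{1/2}$ for a scalar random variable $X$.

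**Normal distributions.** The standard normal density and distribution function are $\varphi$ and $\Phi$. They satisfy
$$\varphi(x)\ge x\,\Phi(-x)\ \text{ for all }x,\qquad \varphi(x)\sim x\,\Phi(-x)\ \text{ as }x\to\infty.\tag{1}$$

**Association.** Two nondecreasing functions of a real random variable have nonnegative covariance. The covariance is positive if both functions are strictly increasing and the variable is not constant.

**Distributions on the sphere.** Let $t$ be one coordinate of a uniformly random unit vector in $\mathbb R^d$. Its density is proportional to $(1-t^2)^{(d-3)/2}$, so integration by parts gives, for smooth $f$,
$$\mathbb E[(1-t^2)f'(t)]=(d-1)\,\mathbb E[tf(t)].\tag{2}$$
Define
$$H(\kappa)=\mathbb Ee^{\kappa t},\qquad \langle f\rangle_\kappa=\frac{\mathbb E[f(t)e^{\kappa t}]}{H(\kappa)},\qquad A(\kappa)=\langle t\rangle_\kappa=\frac{H'(\kappa)}{H(\kappa)}.$$
The derivative of $\langle f\rangle_\kappa$ in $\kappa$ is the covariance of $f$ and $t$ under the tilted law. In particular, $A'$ and $A''$ are the second and third cumulants of $t$. For fixed $d$ and $j$, Watson's lemma gives
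$$\big\langle \kappa^j(1-t)^j\big\rangle_\kappa=\frac{\Gamma\big(j+\frac{d-1}2\big)}{\Gamma\big(\frac{d-1}2\big)}+O(1/\kappa)\qquad(\kappa\to\infty).\tag{3}$$
The function $A$ is the Bessel ratio $I_{d/2}/I_{d/2-1}$, and part (b) below is classical (Amos, 1974).

**Lemma 1** (Tilted averages). *For $\kappa>0$ the following hold.*

*(a) If $f$ is bounded, even and nonincreasing in $|t|$, then $\langle f\rangle_\kappa$ is nonincreasing in $\kappa$.*

*(b) We have $0<A'<A/\kappa\le1/d$, and*
$$\langle1-t^2\rangle_\kappa=(d-1)A/\kappa,\qquad A'=1-A^2-(d-1)A/\kappa.\tag{4}$$

*(c) There is a universal constant $K_0\ge3$ such that $-\kappa A''\le K_0A'$.*

*Proof.* (a) The conditional mean of $t$ given $|t|$ is $|t|\tanh(\kappa|t|)$, which is strictly increasing in $|t|$. By association, the covariance of $f$ and $t$ is nonpositive. It is negative for $f=1-t^2$.

(b) The first identity in (4) is (2) with $f=e^{\kappa t}$. The second follows because $A'=\langle t^2\rangle_\kappa-A^2>0$. By the proof of (a), $A/\kappa$ has a negative derivative, so $A'<A/\kappa$. Its limit at zero is $\mathbb Et^2=1/d$.

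(c) Differentiating (4) gives $\kappa^2A''+(2\kappa^2A+(d-1)\kappa)A'=(d-1)A$. Differentiating again gives
$$\kappa A'''+(d+1+2\kappa A)A''+(4A+2\kappa A')A'=0.$$
Put $w=\kappa A''+3A'$, so that $w(0)=3/d$. At any zero of $w$, the last display yields
$$w'=A'\,\big[\,3(d-3)/\kappa+2(A-\kappa A')\,\big].$$
For $d\ge3$ this is positive, so $w$ has no first zero and stays positive. For $d=2$, the function $-\kappa A''/A'$ is continuous on $[0,\infty)$ and tends to $2$ by (3), so it is bounded. ∎

**Martingales and stopping times.** We use Wald's identity, and optional stopping for martingales with bounded increments at integrable stopping times. We also use that, for a standard Brownian motion $B$ in $\mathbb R^d$ and any $x\in\mathbb R^d$, the process $\rho_u=\|x+B_u\|$ is a semimartingale with unit diffusion coefficient and drift $(d-1)/(2\rho_u)$. See Revuz and Yor (1999, Chapter XI).

## 3 Stopping criteria for stochastic gradient descent

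As in Baghal et al. (2020), the classes are centered and equally likely. Thus $y$ is a fair coin and $\zeta=(2y-1)\xi$, where the *signed example* $\xi$ is independent of $y$. A vector $\theta$ predicts the label $1$ when $\zeta^T\theta>0$.

**Assumption 1** (Normal variance-mean mixture). The signed examples are independent copies of
$$\xi=V\mu+\sigma\sqrt V\,\eta,$$
where $\mu\ne0$, $\sigma>0$, $\eta\sim N(0,I_d)$, and $V>0$ is a random variable independent of $\eta$.

The *Gaussian case* $V\equiv1$ is the model of Baghal et al. We impose no moment condition on $V$. The family includes the isotropic generalized hyperbolic laws and their skewed Student limits (Barndorff-Nielsen, Kent and Sørensen, 1982).

### 3.1 Stopping criteria

**Termination tests.** Starting from $\theta_0=0$, SGD on the hinge loss adds $\alpha\xi_{k+1}$ to $\theta_k$ whenever $\xi_{k+1}^T\theta_k<1$. The *margin test* is:
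$$\text{return }\theta_k\text{ at the first }k\text{ with }\ \xi_{k+1}^T\theta_k\ge1.\tag{5}$$
Every example before termination causes an update, so $\theta_k=\alpha S_k$ until then, where $S_k=\xi_1+\dots+\xi_k$.

The *norm test* follows the same path and stops it differently. It can be read as SGD on the linear piece of the hinge, which is the "unhinged" loss of van Rooyen, Menon and Williamson (2015).

> **Algorithm 1: SGD with the norm test**
> **initialize:** $\theta_0=0$, $\alpha>0$, $R>0$, $k=0$
> **while** $\|\theta_k\|<\alpha R$: draw $\xi_{k+1}$, set $\theta_{k+1}=\theta_k+\alpha\xi_{k+1}$, and increase $k$ by one
> **return** $\theta_k$

**Normalization.** Dividing the data by $\sigma$ replaces $R$ by $R/\sigma$ and $\alpha$ by $\alpha\sigma^2$. We therefore take $\sigma=1$ in the analysis. Write $s=\|\mu\|$ for the signal-to-noise ratio, $h=1/\alpha$, and $r_k=\|S_k\|$. The two tests give the times
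$$\tau_R=\inf\{k:r_k\ge R\},\qquad T=\inf\{k:\xi_{k+1}^TS_k\ge h\},\qquad N=T+1.\tag{6}$$
The margin test returns $\alpha S_T$ and consumes $N$ examples.

**Sequential procedures.** Let $\mu=sU$, with $U$ uniform on the unit sphere. From now on, $\mathbb P$ and $\mathbb E$ include the average over $U$. Let $\mathcal F_k$ be generated by $\xi_1,\dots,\xi_k$ together with an independent source of randomness, which includes the training labels.

A *procedure* consists of an integrable stopping time $\tau$ and a classifier $\mathbb R^d\to\{0,1\}$ chosen measurably from $\mathcal F_\tau$. It may depend on $s$, $\sigma$ and the law of $V$. Its *cost* is $\mathbb E\tau$, and its *accuracy* is the probability that it labels a fresh example correctly.

Some averaging over directions is unavoidable, since a procedure could otherwise guess $\mu$. Both tests in (6) commute with rotations, so their cost and accuracy are the same at every fixed $\mu$ of norm $s$.

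**Optimal classifiers.** For $u>0$ and $\|x\|=r$, define a Markov kernel on radii by
$$Q_uf(r)=\frac{e^{-s^2u/2}}{H(sr)}\,\mathbb E\big[f(\rho_u)H(s\rho_u)\big],\qquad\rho_u=\|x+B_u\|.\tag{7}$$
Averaging over $V$, set
$$Q=\mathbb E\,Q_V,\qquad G(r)=\mathbb E\,\big\langle\Phi(s\sqrt V\,t)\big\rangle_{sr}.\tag{8}$$

**Lemma 2** (Posterior and optimal classifier). *Let $\tau$ be a finite stopping time. Given $\mathcal F_\tau$, the direction $U$ has density $e^{sU^TS_\tau}/H(sr_\tau)$ with respect to the uniform law. Every classifier has conditional accuracy at most $G(r_\tau)$, and the linear classifier $S_\tau$ attains this value. Moreover, $\mathbb E[f(r_{k+1})\mid\mathcal F_k]=Qf(r_k)$.*

*Proof.* Given $U$, the density of $\xi$ is $e^{sU^T\xi}f_0(\|\xi\|)$, where
$$f_0(r)=\mathbb E\big[(2\pi V)^{-d/2}e^{-r^2/(2V)-s^2V/2}\big].$$
Bayes' formula on each event $\{\tau=k\}$ gives the posterior. A fresh signed example therefore has conditional density $f_0(\|\xi\|)H(s\|S_\tau+\xi\|)/H(sr_\tau)$, which proves the last claim.

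Since $H$ is increasing on $[0,\infty)$, the label $1$ is the more likely one at $\zeta$ exactly when $\|S_\tau+\zeta\|>\|S_\tau-\zeta\|$, that is, when $\zeta^TS_\tau>0$. Given $U$, a unit vector $e$ has accuracy $\mathbb E_V\Phi(s\sqrt V\,U^Te)$. Averaging over the posterior gives $G(r_\tau)$. ∎

## 4 Analysis of stopping criteria

By Lemma 2, only the stopping time remains to be chosen. We state the results here and prove them in the subsections that follow.

**Theorem 1** (Exact optimality). *Let Assumption 1 hold and fix any $R>0$. If a procedure with stopping time $\tau$ is at least as accurate as the norm test of radius $R$, then*
$$\mathbb E\tau\ge\mathbb E\tau_R,$$
*with equality only if $\tau=\tau_R$ almost surely.*

In particular, a procedure that matches the accuracy of the norm test at every $\mu$ of a given norm cannot be cheaper at all of them.

The remaining results concern the Gaussian case, in which the best classifier has accuracy $\Phi(s)$. Let $n^*(a)$ be the infimum of the costs of all procedures with accuracy at least $a$. Define
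$$n(r)=\frac{rA(sr)}{s},\qquad F=G\circ n^{-1}.\tag{9}$$
Fix $\bar s>0$. The letter $C$ denotes constants that depend only on $\bar s$ and may change from line to line.

**Theorem 2** (The optimal trade-off). *In the Gaussian case, $F$ is a concave increasing bijection from $[0,\infty)$ to $[\frac12,\Phi(s))$. For $s\le\bar s$ and $\frac12<a<\Phi(s)$,*
$$F^{-1}(a)\le n^*(a)\le F^{-1}(a)+C\big(1+F^{-1}(a)\big)^{3/4}.$$
*For every $s>0$, the norm test has accuracy at least $\Phi(s)-d/(\sqrt{8\pi}\,R)$.*

In the original units, the radius $R=d\sigma/(\sqrt{8\pi}\,\varepsilon)$ therefore guarantees excess error at most $\varepsilon$ for every $\mu$.

Now let $\nu=\mathbb EN\ge2$ and $a_T$ be the cost and accuracy of hinge-loss SGD with the margin test. Its *efficiency* is $n^*(a_T)/\nu$.

**Theorem 3** (Efficiency of the margin test). *In the Gaussian case, $\nu$ is finite. For every $d\ge2$, every $\alpha>0$ and every $0<s\le\bar s$,*
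$$0\le1-\frac{n^*(a_T)}{\nu}\le\frac{C}{\log^2\nu}.$$

**Theorem 4** (Exact loss of efficiency). *In the Gaussian case, fix $d$ and $s$ and let $\alpha\to0$. Then $\nu\to\infty$ and*
$$1-\frac{n^*(a_T)}{\nu}\sim\frac{\pi^2}{24\log^2\nu}.$$

Theorem 1 holds because the value of one more example decreases with $r_k$. Theorems 3 and 4 hold because the margin test acts as a norm test with a random radius. That radius has relative fluctuations of order $1/\log\nu$, and by the smoothness of $F$ the loss is of the order of their square.

### 4.1 Exact optimality, proof of Theorem 1

**Lemma 3** (Monotone kernels). *Let $f\ge0$ be nonincreasing on $(0,\infty)$, with $Q_uf$ finite. Then $Q_uf$ is nonincreasing on $[0,\infty)$. It is strictly decreasing if $f$ is.*

*Proof.* The law $Q_u(r,\cdot)$ has a density in $\rho>0$ proportional to
$$\rho^{d-1}e^{-\rho^2/(2u)}H(s\rho)H(r\rho/u).$$
For $r'>r\ge0$, the ratio of the two densities has logarithmic derivative
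$$\frac{r'A(r'\rho/u)-rA(r\rho/u)}{u}>0.$$
The difference $Q_uf(r')-Q_uf(r)$ is the covariance of $f$ with this ratio under $Q_u(r,\cdot)$. The claim follows from association. ∎

Introduce the operator
$$\mathcal Lf=\tfrac12f''+\Big(\frac{d-1}{2r}+sA(sr)\Big)f'=\frac{(mf')'}{2m},\qquad m(r)=r^{d-1}H(sr)^2.$$
The first identity in (4) says that $H''+(d-1)H'/\kappa=H$. Hence $J(r)=f(r)H(sr)$ satisfies
$$J''+\frac{d-1}{r}J'-s^2J=2H(sr)\,\mathcal Lf.$$
Suppose that $f$ is smooth on $\mathbb R$ and that $f,f',f''$ grow at most polynomially. Itô's formula for $e^{-s^2u/2}J(\rho_u)$ then gives
$$Q_uf-f=\int_0^uQ_{u'}\mathcal Lf\,du'.\tag{10}$$
Here the stochastic integral is a true martingale because $\rho_u$ has Gaussian tails. The singularity $\mathcal Lf=O(1/r)$ at zero is integrable because $d\ge2$.

**Lemma 4** (Decreasing gain). *For smooth $\psi$,*
$$\mathcal L\langle\psi\rangle_{sr}=\frac{s}{2r}\big\langle(1-t^2)\psi'(t)\big\rangle_{sr}.\tag{11}$$
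*The one-step gain $g=QG-G$ is positive and strictly decreasing on $[0,\infty)$.*

*Proof.* Put $J(r)=\mathbb E[\psi(t)e^{srt}]$. Applying (2) to $\psi(t)e^{srt}$, we obtain
$$
\begin{aligned}
J''+\frac{d-1}rJ'-s^2J&=-s^2\,\mathbb E[(1-t^2)\psi e^{srt}]+\frac{s(d-1)}r\,\mathbb E[t\psi e^{srt}]\\
&=\frac sr\,\mathbb E[(1-t^2)\psi'e^{srt}].
\end{aligned}
$$
This is (11).

For $b>0$, let $G_b(r)=\langle\Phi(bt)\rangle_{sr}$. Then
$$\mathcal LG_b(r)=\frac{sb}{2r}\big\langle(1-t^2)\varphi(bt)\big\rangle_{sr}.$$
The function inside the brackets is even and decreasing in $|t|$. By Lemma 1(a), $\mathcal LG_b$ is positive and strictly decreasing. By (10) and Lemma 3, so is $Q_uG_b-G_b$ for every $u>0$. Finally, $g$ is the average of these bounded functions over $u=V$ and $b=s\sqrt{V'}$, where $V'$ is an independent copy of $V$. ∎

*Proof of Theorem 1.* For a sampling cost $c>0$, define
$$W_1=g-c,\qquad W_{j+1}=g-c+Q\big[(W_j)_+\big].$$
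By induction, $W_j$ is nondecreasing in $j$, convex in $c$, and nonincreasing in $r$. It is also at most $1-G$, since $g+Q(1-G)=1-G$. The limit $W$ is therefore finite and satisfies
$$W=g-c+Q[W_+].$$
By Lemmas 3 and 4, $W$ is strictly decreasing in $r$.

The value $W(R)$ is a finite convex function of $c>0$, so it is continuous in $c$. It is positive when $c<g(R)$. It is negative when $c>g(0)$, because then $W=g-c$. Choose $c>0$ with $W(R)=0$. Then $W>0$ on $[0,R)$ and $W<0$ on $(R,\infty)$.

The process $M_k=G(r_k)+W_+(r_k)-ck$ has bounded increments. Their conditional mean is
$$\big(g-c+Q[W_+]-W_+\big)(r_k)=-W_-(r_k).$$
For any integrable stopping time $\tau$, optional stopping gives
$$\mathbb EG(r_\tau)-c\,\mathbb E\tau=M_0-\mathbb EW_+(r_\tau)-\mathbb E\sum_{k<\tau}W_-(r_k).\tag{12}$$

The time $\tau_R$ is integrable, since each step has a fixed positive probability of being longer than $2R$. For $\tau=\tau_R$, both subtracted terms in (12) vanish. For the competing procedure, Lemma 2 gives $\mathbb EG(r_\tau)\ge\mathbb EG(r_{\tau_R})$. Comparing the two instances of (12), we find
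$$c\,(\mathbb E\tau-\mathbb E\tau_R)\ge\mathbb EW_+(r_\tau)+\mathbb E\sum_{k<\tau}W_-(r_k)\ge0.$$
Equality of the costs forces $r_\tau\ge R$, and $r_k\le R$ for all $k<\tau$. As $\mathbb P(r_k=R)=0$ for every $k$, this means $\tau=\tau_R$ almost surely. ∎

### 4.2 The optimal trade-off, proof of Theorem 2

From here on, $V\equiv1$. With $\kappa=sr$, we have $n'=(A+\kappa A')/s$ and $n/r^2=A/\kappa$. Lemma 1(b) gives
$$\frac nr\le n'\le\frac{2n}r,\qquad(\sqrt n)'\le\frac{\sqrt n}{r}\le\frac1{\sqrt d}.\tag{13}$$
In particular, $n/r$ is nondecreasing and $n/r^2$ is nonincreasing. From (4) and its derivative,
$$\mathcal Ln=A'+A^2+(d-1)A/\kappa=1.$$

Let $Y_k=n(r_k)$ and $\Delta_k=Y_{k+1}-Y_k$. By Lemma 2, $Y_\tau=\mathbb E[U^TS_\tau\mid\mathcal F_\tau]/s$ for every integrable stopping time $\tau$. Wald's identity, applied given $U$, yields
$$\mathbb E[\Delta_k\mid\mathcal F_k]=1,\qquad\mathbb EY_\tau=\mathbb E\tau,\qquad Y_{\tau\wedge k}\le\mathbb E[Y_\tau\mid\mathcal F_k].\tag{14}$$

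By (13), $|\sqrt{Y_k}-\sqrt{Y_{k-1}}|\le D_k:=\|\xi_k\|/\sqrt d$. The variable $D_k$ is independent of $\mathcal F_{k-1}$, and $\mathbb ED_k^8\le C$. Consequently,
$$\mathbb E[\Delta_k^4\mid\mathcal F_k]\le C(1+Y_k)^2.\tag{15}$$
If $\tau\ge1$, then $\mathbb ED_\tau^4\le\mathbb E\sum_{k\le\tau}D_k^4\le C\,\mathbb E\tau$. The Cauchy–Schwarz inequality now gives
$$\mathbb E|Y_\tau-Y_{\tau-1}|\le\mathbb E\big[2D_\tau\sqrt{Y_\tau}+D_\tau^2\big]\le C(\mathbb E\tau)^{3/4}.\tag{16}$$

*Proof of Theorem 2.* Let $\gamma=\mathcal LG$, which is positive and decreasing by the proof of Lemma 4. Integrating $(mG')'=2m\gamma$ and $(mn')'=2m$ from zero gives
$$F'(n(r))=\frac{G'(r)}{n'(r)}=\bar\gamma(r):=\frac{\int_0^r\gamma m}{\int_0^rm}.\tag{17}$$
A running average of a positive decreasing function is positive and decreasing. Hence $F$ is increasing and concave. Also $F(0)=\frac12$, and $F(\infty)=\Phi(s)$ by (3).

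By Lemma 2, Jensen's inequality and (14), the accuracy of any procedure is at most
$$\mathbb EF(Y_\tau)\le F(\mathbb E\tau).$$
This proves the lower bound on $n^*(a)$.

For the upper bound, choose $R$ with $G(R)=a$. The norm test then has accuracy at least $a$, and $Y_{\tau_R-1}\le n(R)=F^{-1}(a)$. By (14) and (16),
$$\mathbb E\tau_R\le F^{-1}(a)+C(\mathbb E\tau_R)^{3/4},$$
which implies the stated bound.

Finally, Lemma 1(b) gives $1-A^2\le dA/\kappa$, and so $1-A\le d/(2\kappa)$. Therefore
$$\Phi(s)-G(R)\le s\varphi(0)\big(1-A(sR)\big)\le \frac d{\sqrt{8\pi}\,R}.\qquad∎$$

### 4.3 Efficiency of the margin test, proof of Theorem 3

We first bound the curvature of $F$ independently of the dimension. The passage from curvature to the inequality below is the comparison of certainty equivalents of Pratt (1964).

**Lemma 5** (Curvature). *Let $q=K_0(1+\bar s^2/2)e^{\bar s^2/2}$. Every positive random variable $Y$ with $\mathbb EY^{-q}<\infty$ satisfies*
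$$F^{-1}\big(\mathbb EF(Y)\big)\ge(\mathbb EY^{-q})^{-1/q}.$$

*Proof.* By (11), the function $sA(sr)=\langle st\rangle_{sr}$ has
$$\gamma_0:=\mathcal L[sA(sr)]=\frac{s^2}{2r}\langle1-t^2\rangle_{sr}.$$
As in (17), the running average of $\gamma_0$ is
$$\bar\gamma_0=\frac{s^2A'}{n'}=\frac{s^3}{\kappa+A/A'}.$$
Lemma 1(c) gives
$$\kappa\,(\kappa+A/A')'=2\kappa-\kappa AA''/A'^2\le K_0(\kappa+A/A').$$
Hence $-r\bar\gamma_0'\le K_0\bar\gamma_0$.

Let $\Lambda=\varphi(0)(1+s^2/2)$. The function $(1-t^2)(\Lambda-\varphi(st))$ is nonnegative, and its derivative in $t^2$ is nonpositive. By Lemma 1(a), $\Lambda\gamma_0-\gamma$ is nonincreasing, and hence so is $\Lambda\bar\gamma_0-\bar\gamma$. We also have $\bar\gamma\ge\varphi(s)\bar\gamma_0$. Therefore
$$0\le-r\bar\gamma'\le-\Lambda r\bar\gamma_0'\le\Lambda K_0\bar\gamma_0\le q\bar\gamma.$$

Since $n/n'\le r$, formula (17) shows that $-xF''(x)\le qF'(x)$. Thus $x^{q+1}F'(x)$ is nondecreasing, which means that $x\mapsto F(x^{-1/q})$ is convex. Apply Jensen's inequality to $Y^{-q}$. ∎

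We now turn to the test. For $k\ge1$, put $Z_{k+1}=(\xi_{k+1}-\mu)^TS_k/r_k$. This variable is standard normal and independent of $(U,\mathcal F_k)$, so the $Z_k$ are independent. The margin is
$$\xi_{k+1}^TS_k=r_kZ_{k+1}+\mu^TS_k.\tag{18}$$
If $T>2k$, then either $\mu^TS_j<h$ for some $j>k$, or $Z_{j+1}<0$ for all $k<j\le2k$. Since $\mu^TS_j\sim N(js^2,js^2)$,
$$\mathbb P(T>2k)\le2^{-k}+\sum_{j>k}e^{-js^2/8}\qquad(k\ge2h/s^2).\tag{19}$$
In particular, $\nu<\infty$.

By (18) and Lemma 2, the conditional probability that the test succeeds at step $k$ is $p(r_k)$, where
$$p(r)=\langle\Phi(st-h/r)\rangle_{sr},\qquad p(0)=0.$$
Hence, for $f\ge0$,
$$\mathbb Ef(r_T)=\mathbb E\sum_{k<N}p(r_k)f(r_k).\tag{20}$$
In the derivative of $p$, the term coming from the tilt is nonnegative by association. The other term is $hr^{-2}\langle\varphi(h/r-st)\rangle_{sr}$. So $p$ increases continuously from $0$ to $\Phi(s)$, and (1) gives
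$$\frac{rp'(r)}{p(r)}\ge\frac hr\Big(\frac hr-s\Big).\tag{21}$$

The same conditioning gives
$$a_T=\mathbb E\sum_{1\le k<N}\big\langle\Phi(st)\,\Phi(st-h/r_k)\big\rangle_{sr_k}.$$
By association, each summand is at least $G(r_k)p(r_k)$. Together with (20) and Lemma 2, this yields
$$\mathbb EF(Y_T)\le a_T\le\mathbb EF(Y_N).\tag{22}$$
Moreover $Y_T\le Y_N$, because $\xi_N^TS_T>0$. By (14) and (16),
$$\nu-C\nu^{3/4}\le\mathbb EY_T\le\mathbb EY_N=\nu.\tag{23}$$

It remains to show that $Y_T$ is concentrated. Below, "large $\nu$" means larger than a constant depending only on $\bar s$. Let $v$ be the value of $(n(r)/r)^2$ at the radius where $n(r)=\nu$. By (13), $v\le\nu/2$.

**Lemma 6** (Variance of a step). *We have $\operatorname{Var}(\Delta_k\mid\mathcal F_k)\le4v(2+Y_k/\nu)$. If $\nu\ge160$ and $Y_k\ge\nu/2$, then also $\operatorname{Var}(\Delta_k\mid\mathcal F_k)\ge v/8$.*

*Proof.* We have $\mathcal Ln=1$ and $\mathcal L(n^2)=2n+n'^2$. By (10), under $Q_u(r,\cdot)$ the function $n$ has mean $n(r)+u$ and variance $\int_0^uQ_{u'}(n'^2)(r)\,du'$. By (13) and the monotonicity of $n/r$ and $n/r^2$,
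$$v\min(1,n/\nu)\le n'^2\le4v(1+n/\nu).$$
For $u\le1$, the variance is therefore at most $4v(2+n(r)/\nu)$. Taking $u=1$ gives the first claim.

If $n(r)\ge\nu/2$, this bound is at most $10\,n(r)$. Chebyshev's inequality then gives $Q_u(r,\{n<\nu/4\})\le80/\nu\le\frac12$. Thus $Q_u(n'^2)(r)\ge v/8$ for all $u\le1$. ∎

**Proposition 1** (Concentration at termination). *Let $L=\log\nu$. For large $\nu$,*
$$\|Y_T-\nu\|_2\le\frac{C\nu}L,\qquad\mathbb E\big[(\nu/Y_T)^q\,1_{\{Y_T\le\nu/2\}}\big]\le CL^2(2/3)^{L/2}.$$

*Proof.* Set
$$\delta=\frac\nu L,\qquad\omega=\frac{\delta^2}{\delta+v}.$$
The quantity $\omega$ is the time scale on which $Y_k$ moves by $\delta$, whether by drift or by diffusion. It satisfies $\nu/L^2\le\omega\le\delta$ and $\omega v\le\delta^2$.

Define $r_*$ by $p(r_*)=1/\omega$, and let $n_*=n(r_*)$ and $z=h/r_*$. Since $\Phi(-s-z)\le p(r_*)\le L^2/\nu$, we have $z\ge(1-o(1))\sqrt{2L}$, uniformly in $d$ and $s\le\bar s$. For large $\nu$, (21) therefore gives $rp'/p\ge L$ on $(0,r_*]$. As $n/r^2$ is nonincreasing,
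$$p(r)\le\omega^{-1}(r/r_*)^L\le\omega^{-1}\big(n(r)/n_*\big)^{L/2}\qquad(r\le r_*).\tag{24}$$
By (20), it follows that
$$\mathbb P(Y_T\le xn_*)\le L^2x^{L/2}\qquad(0<x\le1).\tag{25}$$
Taking $x=\frac12$ and using $\mathbb EY_T\le\nu$ shows that $n_*\le4\nu$ for large $\nu$.

*Upper tail.* Let $\phi(x)=(x-n_*-\delta)_+^2$ and $\Xi=\mathbb E\phi(Y_N)$. We bound the conditional mean of $\phi(Y_{k+1})-\phi(Y_k)$ in two cases.

- If $Y_k\le n_*$, then $\phi(Y_{k+1})\le\Delta_k^4/\delta^2$. By (15), the conditional mean is at most $CL^2$.
- If $Y_k>n_*$, we use that $\phi'$ is $2$-Lipschitz. By Lemma 6, the conditional mean is at most $2\sqrt{\phi(Y_k)}+1+4v(2+Y_k/\nu)$. We may multiply this bound by $\omega p(r_k)\ge1$.

Sum over $k<N\wedge j$, let $j\to\infty$ using Fatou's lemma, and apply (20) and (23). This gives
$$\Xi\le C\nu L^2+\omega\Big(2\,\mathbb E\sqrt{\phi(Y_T)}+1+12v\Big).$$
The right side is finite because $\mathbb EY_T\le\nu$. Since $Y_T\le Y_N$, and $\nu L^2\le\delta^2$ for large $\nu$, we get $\Xi\le C\delta^2+2\delta\sqrt\Xi$. Hence
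$$\|(Y_N-n_*)_+\|_2\le C\delta.\tag{26}$$
As $\mathbb EY_N=\nu$, this implies $n_*\ge3\nu/4$ for large $\nu$. Then (25) gives
$$\mathbb P(Y_T\le x\nu)\le L^2(4x/3)^{L/2}\qquad(0<x\le\tfrac12).\tag{27}$$
Integrating this tail, with $L\ge4q$, proves the second claim.

*Lower tail.* For $j\ge1$, let
$$I_j=\big(n_*-j\delta,\ n_*-(j-1)\delta\big]\cap[\nu/2,\infty),\qquad\phi_j(x)=(x-n_*+2j\delta)_+^2.$$
The function $\phi_j$ is convex and nondecreasing, so $\phi_j(Y_k)$ is a submartingale.

If $Y_k\in I_j$, then $x=Y_k-n_*+2j\delta\ge\delta$, and
$$(x+\Delta_k)_+^2\ge(x+\Delta_k)^2-\Delta_k^4/\delta^2.$$
By (15) and Lemma 6, the conditional mean increment of $\phi_j(Y_k)$ is then at least
$$2\delta+v/8-CL^2\ge(\delta+v)/8.$$
By (14), Jensen's inequality and (26), $\mathbb E\phi_j(Y_{N\wedge k})\le\mathbb E\phi_j(Y_N)\le Cj^2\delta^2$. Therefore
$$\mathbb E\sum_{k<N}1_{\{Y_k\in I_j\}}\le\frac{Cj^2\delta^2}{\delta+v}=Cj^2\omega.$$

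When $Y_k\in I_j$, the bounds (24) and $n_*\le4\nu$ give $p(r_k)\le\omega^{-1}e^{-(j-1)/8}$. So (20) yields
$$\mathbb P(Y_T\in I_j)\le Cj^2e^{-j/8}.$$
Summing over $j$, and using (27) below $\nu/2$, we obtain $\|(n_*-Y_T)_+\|_2\le C\delta$.

Together with (26), this gives $\|Y_T-n_*\|_2\le C\delta$. By (23), $|n_*-\nu|\le C\delta$, and the first claim follows. ∎

*Proof of Theorem 3.* The margin test is itself a procedure, so $0\le n^*(a_T)\le\nu$. We may thus assume that $\nu$ is large. For all $x>0$,
$$x^{-q}\le1-q(x-1)+C(x-1)^2+x^{-q}1_{\{x\le1/2\}}.$$
Take $x=Y_T/\nu$. By (23) and Proposition 1,
$$\mathbb E(\nu/Y_T)^q\le1+C\nu^{-1/4}+\frac C{L^2}+CL^2(2/3)^{L/2}\le1+\frac C{L^2}.$$
Theorem 2, (22) and Lemma 5 now give
$$n^*(a_T)\ge F^{-1}(a_T)\ge(\mathbb EY_T^{-q})^{-1/q}\ge\nu\,(1-C/L^2).\qquad∎$$

### 4.4 Exact loss of efficiency, proof of Theorem 4

In this subsection $d$ and $s$ are fixed, $h\to\infty$, and constants may depend on $d$ and $s$. Let $X$ have the Gumbel law $\mathbb P(X>x)=\exp(-e^x)$, whose variance is $\pi^2/6$.

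**Proposition 2** (Fluctuations of the running time). *As $h\to\infty$, we have $\nu\to\infty$, and $2\log\nu\cdot(N/\nu-1)$ converges in law to $X-\mathbb EX$, with bounded fourth moments.*

*Proof.* We compare $T$ with the times
$$T_b=\inf\{k\ge1:k(Z_{k+1}+s)\ge b\}.$$
Their trials are independent, with success probabilities $p_b(k)=\Phi(s-b/k)$.

Define $w=w_b>0$ by $w^3=b\,\Phi(s-w)$, and let $k_b=b/w$. Then $p_b(k_b)=w^2/k_b$, and $w^2\sim2\log b\sim2\log k_b$ as $b\to\infty$. By (1), the logarithmic derivative $kp_b'/p_b$ is at least $w^2/2$ for $k\le k_b$ and large $b$. It is $(1+o(1))w^2$ when $k/k_b\to1$. Write
$$p_b\big(k_b(1+x/w^2)\big)=\frac{w^2}{k_b}\,\chi_b(x).$$
Then $\chi_b(x)\to e^x$ locally uniformly, $\chi_b(x)\le e^{x/2}$ for $-w^2<x\le0$, and $\chi_b(x)\ge1$ for $x\ge0$.

Sums of $p_b(k)$ are thus Riemann sums for $\chi_b$ with mesh $w^2/k_b\to0$. Let $X_b=w^2(T_b/k_b-1)$. It follows that
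$$\mathbb P(X_b>x)=\prod_{1\le k\le k_b(1+x/w^2)}\big(1-p_b(k)\big)\longrightarrow\exp(-e^x),$$
and that $\mathbb P(|X_b|>x)\le Ce^{-x/2}$ for $x\ge0$.

Now take $b=h/s$ and $b_\pm=(h\pm2h^{3/4})/s$. Consider the event on which $T_{b_+}\le h$ and
$$\|S_k-k\mu\|\le h^{2/3},\qquad|Z_{k+1}|\le h^{1/12}\qquad\text{for all }1\le k\le h.$$
The probability of its complement decays faster than any power of $h$. This follows from Gaussian tail bounds and from the fact that $p_{b_+}$ is bounded below on $[h/2,h]$. On this event, for large $h$, (18) gives
$$\big|\xi_{k+1}^TS_k-sk(Z_{k+1}+s)\big|\le2h^{3/4}\qquad(1\le k\le h).$$
Hence $T_{b_-}\le T\le T_{b_+}$ there.

Since $w_b$ increases with $b$ while $w_b^3/b$ decreases, both $w_{b_\pm}/w_b$ and $k_{b_\pm}/k_b$ equal $1+O(h^{-1/4})$. Also $\mathbb ET^8=O(h^8)$ by (19), so the complementary event contributes negligibly to fourth moments. Therefore $w_b^2(T/k_b-1)$ converges in law to $X$, with bounded fourth moments. In particular, $\nu\sim k_b$ and $w_b^2\sim2\log\nu$. Centering gives the claim. ∎

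*Proof of Theorem 4.* Since $n'\le2/s$, we have $|\Delta_k|\le2\|\xi_{k+1}\|/s$. The martingale $Y_k-k$ therefore has bounded conditional variances, and
$$\mathbb E(Y_N-N)^2\le C\nu,\qquad\mathbb E(Y_N-Y_T)^2\le\mathbb E\sum_{k<N}\Delta_k^2\le C\nu.$$
Let $Y$ be either $Y_T$ or $Y_N$, and put $\epsilon=Y/\nu-1$ and $L=\log\nu$. Then $\mathbb E\epsilon=O(\nu^{-1/2})$. By Proposition 2, $2L\epsilon$ converges in law to $X-\mathbb EX$, with uniformly integrable squares.

We use the identity $\nu/Y=1-\epsilon+\epsilon^2\nu/Y$. By Proposition 1 and $Y\ge Y_T$, the event $\{Y\le\nu/2\}$ contributes $o(L^{-2})$ to the mean of the last term, and $\mathbb EY^{-2}=O(\nu^{-2})$. Hence
$$\mathbb E\,\frac\nu Y=1+\frac{\pi^2/24+o(1)}{L^2}.$$

By (3), $n(r)=r/s+O(1)$. A Taylor expansion of $\Phi(st)$ at $t=1$, again with (3), gives
$$\Phi(s)-F(x)=\frac{c_0}x+O(x^{-2}),\qquad c_0=\frac{(d-1)\varphi(s)}{2s}.\tag{28}$$
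This holds for all $x>0$, since the error term dominates for small $x$. The two sides of (22) therefore have the same expansion, and
$$\Phi(s)-a_T=\frac{c_0}\nu\Big(1+\frac{\pi^2/24+o(1)}{L^2}\Big).$$
Inverting (28) yields
$$F^{-1}(a_T)=\nu\Big(1-\frac{\pi^2/24+o(1)}{L^2}\Big).$$
By Theorem 2, $n^*(a_T)$ differs from this by $O(\nu^{3/4})$, which completes the proof. ∎

## 5 Conclusions

For isotropic Gaussian classes and their variance-mean mixtures, the best time to stop training is when the sum of the signed examples leaves a ball. The radius selects a point on the optimal trade-off curve, whatever the noise level. In the Gaussian case, the margin test of Baghal, Paquette and Vavasis approximates this rule with a random radius, and it wastes a fraction of order $1/\log^2\nu$ of its examples.

The results are theoretical, and we report no experiments. Theorems 1 and 2 allow any competitor, including logistic SGD, but Theorems 3 and 4 treat the hinge loss only. The constant in Theorem 3 grows quickly with $\bar s$, and we have not tried to optimize it.

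Isotropy is essential. A known covariance $\Sigma$ can be removed by whitening. Without whitening, the sum points toward $\mu$ rather than toward the optimal direction $\Sigma^{-1}\mu$. Whether a comparably simple rule is optimal when $\Sigma$ is unknown remains open.
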